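# Which Minor-Monotone Parameters Make Binary Networked Public Goods Games Tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a binary networked public goods (BNPG) game, each vertex of a graph decides whether to join a project that also benefits its neighbors. Maiti and Dey studied, one graph parameter at a time, whether the existence of a pure strategy Nash equilibrium is fixed-parameter tractable. Assuming FPT ≠ W[1], we settle this question for every minor-monotone parameter. The games are heterogeneous and may have ties. We define explicit grid-like obstructions, indexed by a side length $h$ and a thickness $m$. The problem is fixed-parameter tractable exactly when, for some $h$, the least value of the parameter on these obstructions tends to infinity with $m$. For example, it is tractable by vertex integrity plus genus and by the size of a largest bond. Even for strict games on planar graphs, it is W[1]-hard by treedepth plus feedback vertex number, and by the largest $t$ such that $K_{2,t}$ is a minor.

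## 1 Introduction

Vaccination and crime reporting are costly to the person who acts and useful to those around her. Networked public goods games model such decisions [3], and in the binary version each player either participates or abstains. A pure strategy Nash equilibrium (PSNE) is the natural prediction for such a game, but there may be none. The problem Exists-PSNE of deciding whether there is one is NP-complete [19].

Maiti and Dey [15] asked which features of the network make this problem easy. They gave an XP algorithm for treewidth, proved W[1]-hardness for treedepth, and gave a fixed-parameter algorithm for circuit rank. The boundary of fixed-parameter tractability therefore lies somewhere among the networks of bounded treewidth. We locate this boundary for all minor-monotone parameters, under the assumption FPT ≠ W[1].

### 1.1 Related Work

Yu et al. [19] began the algorithmic study of BNPG games. Our closest predecessor is [15], and Yang and Wang [18] also treat bounded treewidth. Gilboa and Nisan [9] and Gilboa [8] restrict the best responses instead of the network, and Chapelle [4] proves W[1]-hardness by treewidth for related domination problems. For graphical games of bounded in-degree, Jiang and Safari [12] characterize the polynomial-time graph classes, using Grohe's theorem [10]. Lampis and Lu [14] show that general graphical games are W[1]-hard by vertex cover. We know of no earlier classification of the tractable parameters for BNPG games.

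We borrow three ideas.

- Gutin et al. [11] solve certain General Factor instances by reducing them to acyclic ones. The rounding step of our algorithm extends this idea. The hardness of our "tap" is essentially their hardness result; see also [17].
- Lemma 10 is a finite, rooted counterpart of Kurkofka's theorem on Farey minors in infinitely edge-connected graphs [13].
- The generalized grid theorem of Geelen and Joeris [7] supplies our first decomposition.

### 1.2 Parameters

A graph parameter $p$ assigns a nonnegative integer to each graph. It is *minor-monotone* if $p(H)\le p(G)$ whenever $H$ is isomorphic to a minor of $G$. Examples include the following.

- *Parameters from [15]:* treewidth, treedepth, vertex cover number and circuit rank.
- *Deletion parameters:* feedback vertex number and vertex integrity. The latter is the minimum, over vertex sets $S$, of $|S|$ plus the order of a largest component of $G-S$.
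- *Others:* genus, the size of a largest bond (inclusion-minimal edge cut), and the largest $t$ such that $K_{2,t}$ is a minor.

Maximum degree, diameter and distance from a complete graph are not minor-monotone, and our classification does not cover them.

## 2 Preliminaries

Graphs are finite and simple, and $[n]=\{1,\dots,n\}$. In a BNPG game on a graph $G$, player $v$ chooses an action $s_v\in\{0,1\}$. Her *count* $n_v$ is the number of her neighbors who play $1$. Her utility is $g_v(s_v+n_v)-c_vs_v$, where $g_v$ is a nondecreasing function given by a table and $c_v>0$. Let $\beta_v(j)\subseteq\{0,1\}$ be her set of best responses to count $j$. A PSNE is a profile with $s_v\in\beta_v(n_v)$ for all $v$. The game is *strict* if every $\beta_v(j)$ is a singleton.

Any choice of nonempty sets $\beta_v(j)$ comes from a game [15]. Take $c_v=1$, and let $g_v(j+1)-g_v(j)$ be $0$, $1$ or $2$ when $\beta_v(j)$ is $\{0\}$, $\{0,1\}$ or $\{1\}$, respectively.

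**Parameterized Complexity.** A problem is FPT by $p$ if one algorithm solves it in time $f(p(G))$ times a fixed polynomial in the input size. Since $p$ need not be computable, we do not require $f$ to be computable. The hypothesis FPT ≠ W[1] is read in the same sense: Clique has no such algorithm.

**Definition 1.** Let $m\ge2$. A *cable of order $m$* is one of the following graphs with two roots $x,y$.

1. A *tap* is $K_{3,m}$, where $x,y$ are two of the three vertices on one side.
2. A *chain* consists of $m$ copies of $K_{2,m}$, called links, joined in series at their two-vertex sides. Its ends are $x$ and $y$.
3. A *brush* has $m$ disjoint trees of $m$ vertices each. All tree vertices are adjacent to $x$, and each tree has one edge to $y$.
4. The *Farey graph* $F_m$ is defined recursively. $F_0$ is the edge $xy$, and $F_{d+1}$ consists of two copies of $F_d$ in series together with the edge $xy$.

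An *apex cable of order $m$* has roots $x,y$, an apex $z$, and $m$ disjoint trees of $m$ vertices each. All tree vertices are adjacent to $z$, and each tree has one edge to $x$ and one edge to $y$.

A graph *contains* a cable at $(x,y)$ if it has the cable as a minor, with $x$ and $y$ in the branch sets of the two roots, in either order. For an apex cable at $(x,y,z)$ we also require the branch set of the apex to be $\{z\}$. We use the same language for $K_{2,m}$ and for chains with any number of links.

**Definition 2.** Let $h\ge2$. An *$(h,m)$-obstruction* is obtained from the $h\times h$ grid in one of two ways.

- *Cabled grid:* each edge is replaced by a cable of order $m$, of any kind and orientation.
- *Apex grid:* each edge is replaced by an apex cable of order $m$, and all these cables share one new vertex as their apex.

Every cable or obstruction contains one of the same kind of each smaller order. We often use that a tree with fewer than $a$ leaves and no path on $b$ vertices has fewer than $ab$ vertices. We also use three known results.

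**Fact A** [16]. For every planar graph $P$, the graphs without a $P$ minor have bounded treewidth. If $P$ has maximum degree $3$, then a $P$ minor yields a subdivision of $P$. For any graph $P$, the presence of a $P$ minor can be tested in time $f(P)n^3$.

**Fact B** [7]. For all $\theta\ge2$ and $k\ge3$ there is a $w$ such that every graph has one of the following:

- a tree decomposition of width at most $w$ in which adjacent bags share fewer than $\theta$ vertices;
- a $K_{\theta,k}$ minor;
- a minor consisting of the Cartesian product of a $t$-vertex tree $T$ with a $k$-vertex path, and $\ell$ further vertices that each have a neighbor in every copy of $T$, where $2t+\ell=\theta$.

The last graph is a subgraph of the generalized wheel of [7].

**Fact C** [1, 2, 5]. Given a graph with marked vertex sets and a monadic second-order formula with free vertex-set and edge-set variables, one can find satisfying sets, or report that there are none. The time is linear, with a constant depending on the formula and the treewidth.

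## 3 Technical Contributions

Write $p(h,m)$ for the least value of $p$ on an $(h,m)$-obstruction.

**Theorem 3.** *Let $p$ be a minor-monotone graph parameter.*

1. *If there is an $h$ with $p(h,m)\to\infty$ as $m\to\infty$, then Exists-PSNE is FPT by $p$.*
2. *Otherwise Exists-PSNE is not FPT by $p$, unless FPT = W[1].*

For hardness (Theorem 9), we make a cable carry a number that is restricted to a prescribed set. The Farey graph is outerplanar, yet it can do this at polynomial size, by converting between unary and binary (Lemma 6). In an apex grid, one player enforces all the restrictions through a single convex inequality.

The graph $K_{2,m}$ is absent from Definition 1. It carries a number too, but such numbers can be shifted around cycles without any player noticing. The algorithm (Theorem 15) exploits this. We show that a part of the network without cables falls apart into pieces with few outgoing edges and pieces attached to a single vertex (Lemma 12). The choices made in the former can be rounded until the remaining ones are linearly independent. What is left has treewidth bounded in terms of $h$ alone (Lemma 14).

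## 4 Results

### 4.1 Hardness Results

We reduce from the following problem, which we call Grid Sum. The input consists of $k\ge2$, an integer $N\ge\max(4k^2,65)$ in unary, a set $A_e\subseteq[N]$ for each edge $e$ of the $k\times k$ grid, and a set $T_v\subseteq[4N]$ for each vertex $v$. The question is whether there are values $a_e\in A_e$ with $\sum_{e\ni v}a_e\in T_v$ for all $v$. Fix a proper edge coloring $\chi$ of the grid with colors $1,\dots,4$.

**Lemma 4.** *Grid Sum is W[1]-hard by $k$.*

*Proof.* In Grid Tiling, which is W[1]-hard [6], each grid vertex chooses a pair from its own subset of $[r]^2$. Vertical neighbors must agree in the first coordinate and horizontal neighbors in the second. Put $A_e=\{\alpha(r+1)^{\chi(e)-1}:\alpha\in[r]\}$. The sum at $v$ then reveals the value $\alpha$ on each incident edge. Let $T_v$ contain the sums whose values match a pair allowed at $v$. ∎

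A *free* player is always indifferent. A *controlled* player is given an arbitrary set $R$ of allowed pairs (action, count), and must obey it.

**Lemma 5.** *A controlled player of degree $d$ can be implemented with strict best responses by attaching $d+1$ leaves to her.*

*Proof.* Each leaf plays the opposite of her action. For $0\le j\le d$, put $\beta(j)=\{1\}$ if $(1,j)\in R$, and $\beta(j)=\{0\}$ otherwise. Put $\beta(d+1+j)=\{0\}$ if $(0,j)\in R$, and $\beta(d+1+j)=\{1\}$ otherwise. If $j$ of her original neighbors play $1$, then action $s$ is stable exactly when $(s,j)\in R$. ∎

From now on, counts of controlled players ignore these leaves.

Call a graph with two roots *noncrossing* if its vertices can be ordered, with the roots first and last, so that no two edges $ab,cd$ satisfy $a<c<b<d$. Series composition preserves this property. So does adding a leaf, which we place next to its parent.

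Every noncrossing graph is a rooted subgraph of $F_m$ for large $m$. Indeed, suppose it has an inner vertex. Let $z$ be the last inner neighbor of the first root, or the second vertex if there is no such neighbor. Only the edge between the roots can pass over $z$, so induction applies on both sides of $z$.

**Lemma 6.** *For $L\ge0$ and $\sigma\ge1$ there is a noncrossing graph $W(L,\sigma)$ with at most $\frac{2\sigma}{7}16^L$ inner vertices, all controlled, with the following property. Whatever the roots play, the allowed assignments to the inner vertices correspond bijectively to values $u\in\{0,\dots,2^L-1\}$. The value $u$ gives the left root count $\sigma u$ and the right root count $\sigma(2^L-1-u)$.*

*Proof.* The idea is to store bit $j$ of $u$ in $\sigma2^j$ neighbors of each root, and to let smaller copies of the construction transport the higher bits.

The graph $W(0,\sigma)$ consists of two isolated roots. For $L\ge1$, take a path, the *spine*, that alternates between *carriers* and *checkers* and has carriers at both ends. From left to right, its left half has $\sigma2^j$ carriers of *level* $j$, for $j=L-1,\dots,0$. These are adjacent to the left root. The right half is the mirror image, with carriers adjacent to the right root. Each spine edge has the level of its carrier. Between the ends of each spine edge of level $j$, add a copy of $W(L-1-j,3)$, oriented from left to right. The result is noncrossing.

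There are at most $4\sigma2^j$ spine edges of level $j$, and at most $\sum_j4\sigma2^j$ spine vertices. By induction, $W(L',3)$ has at most $16^{L'}-1$ inner vertices. Hence the number of inner vertices is at most
$$\sum_{j<L}4\sigma2^j16^{L-1-j}\le\tfrac{2\sigma}7\,16^L.$$

By induction, the copy on an edge of level $j$ has a value in $\{0,\dots,N_j-1\}$, where $N_j=2^{L-1-j}$. We require all checkers to play $0$. Consider an inner spine vertex whose left edge has level $j$ and value $q$, and whose right edge has value $q'$. Its count is
$$3(N_j-1-q+q')+\tau,\qquad \tau\in\{0,1,2\}.$$
For a carrier, $\tau$ is the action of its root. For a checker, $\tau$ is the sum of the actions of its two carriers. The count determines both $q'-q$ and $\tau$, so we can impose the following constraints.

- An inner carrier requires $q=q'$. The two end carriers allow everything.
- The central checker requires $q=q'$ and $\tau=1$.
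- Any other checker between equal levels requires $q=q'$ and $\tau$ even.
- A checker between levels $j$ and $j+1$ requires the value at level $j$ to exceed the value at level $j+1$ by $N_{j+1}(\tau\bmod2)$.

On the left half, these constraints say that all carriers of level $j$ play one bit $b_j$, and that all edges of level $j$ have the value with binary digits
$$b_j\oplus b_{j+1},\ \dots,\ b_{L-2}\oplus b_{L-1}.$$
The same holds on the right half, with bits $b'_j$. The central checker is satisfied exactly when $b'_j=1-b_j$ for all $j$. So each $u=\sum_j2^jb_j$ gives exactly one allowed assignment, and the counts of the roots are as claimed. ∎

A *transmitter* for $A\subseteq[N]$ is a graph with two roots whose inner players are free or controlled. When the roots play $0$, the possible pairs of root counts must be exactly the pairs $(a,a)$ with $a\in A$.

**Lemma 7.** *For each of the kinds tap, chain and Farey, one can construct in polynomial time a transmitter for $A$ with $O(N^5)$ vertices. A cable of that kind and of large enough order contains it, even with leaves added at its roots and its controlled players.*

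*Proof.* *Tap.* Use $K_{3,N}$ with $N$ free middle players. The third vertex plays $0$ and requires a count in $A$.

*Chain.* Use links $0,\dots,\ell$, where $\ell\le N+3$ is even. All middle players are free, and the *load* of a link is the number of them who play $1$. Assign to each $j\in\{0,\dots,N\}\setminus A$ its own link $i$ with $0<i<\ell$. This link has $N-1$ middle players, and we put $\delta_i=N-(-1)^ij$. Every other link has $N$ middle players and $\delta_i=0$. The vertex between links $i$ and $i+1$ plays $0$ and requires a count congruent to $\delta_i+\delta_{i+1}$ modulo $N+1$.

If link $0$ has load $u$, then link $i$ must have load $(\delta_i+(-1)^iu)\bmod(N+1)$. The link assigned to $j$ cannot have load $N$, which excludes exactly $u=j$. The last link has load $u$.

In both cases, spare middle vertices of the cable supply the leaves.

*Farey.* Choose $L$ with $N<2^L\le2N$. Put $W(L,1)$, $W(L,2^L)$ and $W(L,1)$ in series, with values $u_1,u_2,u_3$. Each of the two junction vertices plays $0$ and can read both adjacent values from its count. The first requires $u_1=u_2\in A$, and the second requires $u_3=2^L-1-u_2$. The graph is noncrossing, also after leaves are added. ∎

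We next normalize the trees in brushes and apex cables. Call a tree vertex an *attachment* if it carries the single edge to a root. Consider three *forms* of tree: a star attached at its center, a path attached at one end, and a path attached at both ends. A *shape* of side $h$ specifies whether the grid is a cabled grid or an apex grid. It also specifies, for each grid edge, the kind of cable, its orientation, and one form for all its trees. A shape determines one obstruction for each $m$, and there are finitely many shapes of each side.

**Lemma 8.** *Let $p$ be minor-monotone. If $p(h,m)$ is bounded in $m$, then $p$ is bounded on the obstructions of some shape of side $h$.*

*Proof.* Take a tree with $3m^2$ vertices and at most two attachments. If it has at least $m+1$ leaves, keep $m-1$ leaves that are not attachments and contract everything else. This gives a star. Otherwise, contract the tree onto a path with at least $3m$ vertices. The attachments divide this path into at most three intervals, one of which has at least $m$ vertices. Contract the rest into the ends of that interval.

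Among $3m$ such trees, $m$ receive the same form. So every obstruction of order $3m^2$ has as a minor the order-$m$ obstruction of some shape. Apply this to obstructions on which $p$ is bounded. One shape occurs for infinitely many $m$, and monotonicity gives the bound for all $m$. ∎

**Theorem 9.** *Let $p$ be minor-monotone, and suppose that $p(h,m)$ is bounded in $m$ for every $h$. Then Exists-PSNE is not FPT by $p$, unless FPT = W[1].*

*Proof.* Fix a Grid Sum instance and a shape of side $2k-1$. We construct $N^{O(1)}$ games of size $N^{O(1)}$, with absolute exponents, on minors of obstructions of this shape. The instance will be solvable if and only if one of these games has a PSNE. All grid vertices are controlled and play $0$, and so does the apex if there is one. In brushes and apex cables, spare trees supply the leaves of Lemma 5.

The players of a tree with at least two vertices follow the rule "play $1$ exactly when some neighbor does". Their outside neighbors play $0$, so in equilibrium the tree is all $0$ or all $1$, and both states are stable. A one-vertex tree is a free player. The *load* of a cable is the number of its trees that play $1$.

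*Cabled grids.* We use a $k\times k$ subgrid. On an edge $e$ whose cable is not a brush, place a transmitter for $A_e$. For a brush, use $N$ trees with $(4N+1)^{\chi(e)}$ vertices each. A load $a_e$ then contributes $a_e$ to the root $y$ and $a_e(4N+1)^{\chi(e)}$ to the root $x$.

Write the count of a grid vertex $v$ in base $4N+1$. The digits reveal the load of each brush whose root $x$ is $v$, and the sum of the values on the other incident edges. So $v$ can require that these loads lie in their sets $A_e$, and that $\sum_{e\ni v}a_e\in T_v$. This single game has a PSNE exactly when the instance is solvable.

*Apex grids.* Let $\Gamma$ be the $k\times k$ grid with each edge $e$ subdivided by a vertex, also called $e$. It is a subgraph of the grid of side $2k-1$ and has at most $N$ edges. Put $K=N^5$. Each edge of $\Gamma$ receives $2KN$ trees, of sizes $1,3,5,\dots$. A load $u$ then contributes at least $u^2$ to the count of the apex, and equality is attainable.

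Fix an original grid vertex $v_0$. For each $C\in\{0,\dots,N^3\}$ we build a game with the following requirements.

- The count of $e$ is $2Ka_e+a_e^2$ for some $a_e\in A_e$.
- The count of an original vertex $v\ne v_0$ is $Kt_v$ for some $t_v\in T_v$. The count of $v_0$ is $Kt_{v_0}+C$ for some $t_{v_0}\in T_{v_0}$.
- The count of the apex is at most $2K^2C+K^2/32$.

Write each load at $e$ as $Ka_e+\varepsilon$, so that the two errors $\varepsilon$ at $e$ sum to $a_e^2$. Summing over the edges of $\Gamma$ gives
$$\sum u^2=2K^2\sum_ea_e^2+2K\sum_ea_e^3+\sum\varepsilon^2.\tag{1}$$

For the "if" part, take a PSNE of one of the games. Adding the loads on each side of the bipartite graph $\Gamma$ gives $\sum_ea_e^2\equiv C\pmod K$. Both numbers lie in $[0,N^3]$, so they are equal. By (1), $\sum\varepsilon^2\le K^2/32$. Hence the at most four errors at a vertex $v$ have a sum of absolute value at most $K/\sqrt8$. It follows that
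$$K\Bigl|t_v-\sum_{e\ni v}a_e\Bigr|\le K/\sqrt8+N^3<K,$$
so $(a_e)$ is a solution.

For the "only if" part, take a solution and put $C=\sum_ea_e^2$. For each $e$, choose a path from $e$ to $v_0$ in $\Gamma$. It has odd length. Starting from zero errors, add $a_e^2$ and $-a_e^2$ alternately along this path. The first two requirements now hold, and every error satisfies $|\varepsilon|\le N^3$. So all loads lie in $[0,2KN]$. Realize each load with the smallest trees. By (1), the count of the apex is at most $2K^2C+2N^9+N^7$, which is allowed because $N\ge65$.

*Conclusion.* Suppose Exists-PSNE is FPT by $p$. Each shape gives a correct algorithm for Grid Sum. Run these finitely many algorithms in parallel, and stop when one finishes. By Lemma 8, some shape produces only networks on which $p$ is bounded in terms of $k$. So Grid Sum is FPT, and Lemma 4 gives FPT = W[1]. ∎

### 4.2 Algorithm for Networks Without an Obstruction

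We first determine the structure of graphs that contain no cable.

**Lemma 10.** *For every $m$ there is an $M(m)$ such that every graph with $M(m)$ edge-disjoint $x$–$y$ paths contains $K_{2,m}$ or $F_m$ at $(x,y)$.*

*Proof.* View the paths as a flow and remove its directed cycles. We may then assume that all paths are increasing in one linear order of the vertices. We show by induction on $d$ that the union of sufficiently many such paths contains $K_{2,m}$ or $F_d$ at $(x,y)$. For $d=0$, one path suffices.

Suppose that $r$ paths suffice for $d$. Discard the path consisting of the edge $xy$, if it is present. The remaining paths $P_i$ have distinct second vertices, which we number as $a_1<a_2<\cdots$. If $i<j$, then $a_i\notin P_j$. Color the pair $i<j$ according to whether $a_j\in P_i$. With enough paths, Ramsey's theorem gives one of two outcomes.

In the first, there are $m$ paths none of which contains the second vertex of another. The vertex $x$, these second vertices, and the union of the remaining tails give $K_{2,m}$.

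In the second, after renumbering, $a_j\in P_i$ for all $i<j\le r+2$. Then $P_1,\dots,P_r$ pass through $x$, $a_{r+1}$ and $a_{r+2}$ in this order. Apply induction to their segments from $x$ to $a_{r+1}$, and to their segments from $a_{r+1}$ to $a_{r+2}$. The two families share only $a_{r+1}$. A $K_{2,m}$ in either family extends to $(x,y)$ along $P_1$. Otherwise we have two copies of $F_d$ in series. Together with the edge $xa_{r+2}$ and the tail of $P_{r+2}$, they give $F_{d+1}$. ∎

A graph $H$ with roots $x,y$ is *$c$-tame* if there are a vertex set $U\supseteq\{x,y\}$ and an edge set $F$, each of size at most $c$, with the following property. In $H-F$, every component outside $U$ has at most one neighbor in $U$ or at most $c$ edges to $U$.

A *cell* is a pair $(Q,I)$ of disjoint vertex sets such that all neighbors of $I$ outside $I$ lie in $Q$. The vertices of $Q$ are its *poles*. For distinct poles $x,y$, let $H_{xy}$ be the graph induced by $I\cup\{x,y\}$.

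A *$c$-split* of the cell at $x,y$ deletes at most $c$ edges incident with $I$, which we call *loose*. It also chooses a set $U$ of at most $c$ *hubs*, with $\{x,y\}\subseteq U\subseteq I\cup\{x,y\}$. After the deletion, every component on $I\setminus U$ must either have at most $c$ outgoing edges or have at most one neighbor in $U$. Components of the first sort are *pebbles*. The others are gathered by their neighbor $u\in U$ into new cells
$$\bigl((Q\setminus\{x,y\})\cup\{u\},\ I_u\bigr),$$
where we take $u=x$ if there is no neighbor in $U$. Each new cell has one pole fewer than the old one.

**Lemma 11.** *For all $c,q,m$ there is a $c^*$ with the following property. Let $(Q,I)$ be a cell with at most $q$ poles, and suppose that $H_{xy}$ is $c$-tame. Then one of the following holds.*

1. *For some third pole $z$, the graph on $I\cup\{x,y,z\}$ contains an apex cable of order $m$ at $(x,y,z)$.*
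2. *The cell has a $c^*$-split at $x,y$ in which every hub $u$ is joined to $\{x,y\}$ by a path of $H_{xy}$ that avoids $I_u$.*

*Proof.* Let $(U,F)$ witness tameness, and put $H=H_{xy}-F$. Let $B$ be the block of $H+xy$ that contains the edge $xy$.

We may replace $U$ by $U\cap B$. To see this, recall that every component outside $B$ has at most one neighbor in $B$. So a component of $H-(U\cap B)$ with two neighbors in $U\cap B$ sends its edges to $U\cap B$ from vertices of $B$. These vertices lie in one component of $H-U$, so there are at most $c$ such edges.

Now any two vertices of $U$ are linked to $\{x,y\}$ by two disjoint paths in $H$. Such paths meet at most $c$ components of $H-U$.

Call a component of $H-U$ *heavy* if it has at least two neighbors in $U$ and contains at least $m$ neighbors of some pole $z\notin\{x,y\}$. Suppose there are more than $c^2q(m+c)$ heavy components. Then $m+c$ of them have the same $z$ and two common neighbors in $U$. Link these two neighbors to $\{x,y\}$. At least $m$ of the components avoid the linking paths, and each of them contracts to a tree on $m$ neighbors of $z$. This is an apex cable.

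Otherwise, make loose the edges of $F$ incident with $I$ and all edges from heavy components to $U$. Every component that still has two neighbors in $U$ has at most $c+qm$ outgoing edges. So we have a split of bounded size. Finally, a shortest path in $H$ from $u$ to $\{x,y\}$ enters no component attached only to $u$, and hence avoids $I_u$. ∎

**Lemma 12.** *For every $m$ there is a $c$ such that every graph $H$ containing no cable of order $m$ at $(x,y)$ is $c$-tame.*

*Proof.* We prove the following for all $m$, by induction on $j$. If $H$ contains no tap, brush or Farey graph of order $m$, and no chain of $j$ links $K_{2,m}$, then $H$ is $c(m,j)$-tame. The lemma is the case $j=m$. For $j=1$, Lemma 10 and Menger's theorem give fewer than $M(m)$ edges that separate $x$ from $y$, and we take $U=\{x,y\}$.

Let $j\ge2$. The idea is to find a small separator whose vertices are strongly connected to both roots. Any chain on one side can then be lengthened on the other side, so induction applies.

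*A small separator.* Ignore the edge $xy$. Set aside the components of $H-\{x,y\}$ that are adjacent to at most one root or have at most $2m$ edges to the roots. They already meet the definition of tameness. Each remaining component contains $m$ neighbors of one root and is adjacent to the other. As there is no brush, fewer than $2m$ components remain.

No component carries $m^3$ internally disjoint $x$–$y$ paths. Otherwise it would contract to a tree on $m^3$ vertices, all adjacent to both roots. That tree has $m$ leaves, which gives a tap, or a path on $m^2$ vertices, which gives a brush. Hence a set $W$ of at most $w=2m^4$ inner vertices separates $x$ from $y$ in what remains.

Put $c'=c(mw,j-1)$ and $M'=M(m)+c'w$. Suppose some $z\in W$ can be cut off from $x$ or from $y$ by deleting $W\setminus\{z\}$ and fewer than $M'$ edges. Then delete these edges and remove $z$ from $W$, which remains a separator. Repeat this as long as possible. If $W$ becomes empty, we are done.

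Otherwise let $X$ and $Y$ be the components outside $W$ that contain $x$ and $y$. Every $z\in W$ has $M'$ edge-disjoint paths to $x$ within $X\cup\{z\}$, and as many to $y$ within $Y\cup\{z\}$.

*The two sides.* Form $H_x$ from the graph on $X\cup W\cup Y$ by contracting $W\cup Y$ to a root $y'$. It contains no tap, brush or Farey graph of order $m$ at $(x,y')$.

It also contains no chain of $j-1$ links $K_{2,mw}$. Suppose it does. Replace $y'$ by $W$ in its branch set, and divide the result into connected sets that each contain one vertex of $W$. One of these sets, containing $z$ say, is adjacent to $m$ middle branch sets of the last link. By Lemma 10, the graph on $Y\cup\{z\}$ contains $K_{2,m}$ at $(z,y)$, because an $F_m$ there would extend to $(x,y)$. This gives a chain of $j$ links $K_{2,m}$ in $H$, a contradiction.

So $H_x$ is $c'$-tame, and the same holds on the other side. Take the witnessing vertices of both sides, with $W$ in place of the contracted roots. Delete the witnessing edges, which correspond to at most $c'w$ edges on each side. Every component now meets the definition of tameness, except possibly those whose neighbors all lie in $W$. Let $I_0$ be the union of the latter.

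Each $z\in W$ keeps $M(m)$ of its paths to $x$ and $M(m)$ of its paths to $y$. These paths avoid $I_0$, since they meet $W$ only at $z$.

*The middle.* Starting with the cell $(W,I_0)$, we split repeatedly. We maintain that the poles of each cell $(Q,I)$ are linked to $W$ by disjoint paths of $H$ inside $(W\cup I_0)\setminus I$, each meeting $W$ only at its end.

Take two poles $u,v$. Their linking paths continue to $x$ and to $y$, respectively, and the continuation to $y$ can include a link $K_{2,m}$. Hence $H_{uv}$ contains no tap, brush or Farey graph of order $m$, and no chain of $j-1$ links $K_{2,m}$. So $H_{uv}$ is $c'$-tame.

An apex cable at $(u,v,z)$ would contain a brush at $(z,u)$, and this would extend to $(x,y)$. Lemma 11 therefore gives a split, and the paths it provides maintain our invariant. After at most $w$ levels of splitting, every cell has at most one pole. All the hubs and deleted edges together witness that $H$ is tame. ∎

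In the rest of this subsection, $G$ has no $(h,m)$-obstruction as a minor. We use the following *staircase layout* of the $h\times h$ grid in an array with $4h$ rows and $2h$ columns. Vertex $(i,j)$ occupies row $2(i+j)$ in the two columns $i-j+h$ and $i-j+h+1$. Adjacent grid vertices are two rows apart and share exactly one column. Their edge occupies the position between them. All these positions are distinct.

**Lemma 13.** *Put $q=54h^3$. The treewidth of $G$ is bounded in terms of $h,m$. Moreover, every vertex set $S_0$ lies in a set $S$, of size bounded in terms of $h,m,|S_0|$, such that each component of $G-S$ has at most $q$ neighbors.*

*Proof.* The graph $K_{3h^2,\,2h^2m}$ contains a grid cabled with taps. The $4h\times2hm^2$ grid contains a grid cabled with brushes as a minor: use the staircase layout with each column widened to $m^2$ columns. So $G$ has neither graph as a minor.

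Apply Fact B with $\theta=27h^3$ and $k=2h^2m^2$. Its second outcome is excluded. Consider the third.

- If $\ell\ge3h^2$, contracting each copy of $T$ gives the forbidden biclique.
- If $T$ has at least $3h^2$ leaves, contract the path through the copies of each leaf, and contract each copy of the rest of $T$. This gives the same biclique.
- Otherwise $t>12h^3$, so $T$ has a path on $4h$ vertices. This gives the forbidden grid.

So $G$ has the tree decomposition of Fact B. Root it, mark one node for each vertex of $S_0$, and close the marked set under least common ancestors. Let $S$ be the union of the at most $2|S_0|$ marked bags. Each component of the unmarked part of the tree has at most two marked neighbors. Hence each component of $G-S$ has at most $2\theta$ neighbors. ∎

The next lemma is the reason that our exponent does not depend on $m$.

**Lemma 14.** *Let $J$ be a bipartite graph between a set $U\subseteq V(G)$ of hubs and a family of disjoint subsets of $V(G)\setminus U$, called parts. Suppose that each part $I$ is of one of two kinds.*

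- *Wired: for any two $J$-neighbors $x,y$ of $I$, either $G[I\cup\{x,y\}]$ contains a cable of order $m$ at $(x,y)$, or $G[I\cup\{x,y,z\}]$ contains an apex cable of order $m$ at $(x,y,z)$ for a third $J$-neighbor $z$.*
- *Bundle: $I$ contains $m$ disjoint connected sets, each adjacent to all $J$-neighbors of $I$.*

*Suppose also that every bundle $I$ has a $J$-neighbor $\pi(I)$, with $\pi$ injective. Then the treewidth of $J$ is bounded in terms of $h$ alone.*

*Proof.* Put $r=4h^4+3$ and $s=4hr$. In a square grid of side $s^{s^2+1}+2$, replace each vertex by a *tile*, which is a $10$-cycle with a chord. Replace each edge by two *connector* edges, keeping the graph planar and of maximum degree $3$. If $J$ has large enough treewidth, it contains a subdivision of this graph by Fact A. Any run of consecutive tiles in a row or column, with its connectors, is $2$-connected. The border tiles serve only as neighbors of the others. We will find an obstruction in $G$.

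*Step 1: a cable in each tile.* Every tile $T$ contains a wired part, or a bundle $I$ with three neighbors in $V(T)\cup\{\pi(I)\}$. Otherwise every part in $T$ is a bundle of degree $2$ in $T$ with $\pi(I)\in V(T)$. Then $T$ has at least as many hubs as parts, so $|E(T)|\le|V(T)|$. But a tile has $|V(T)|+1$ edges.

Fix such a part $I$. Take a shortest path in $J$ through $I$ from the tile above $T$ to the tile below, with inner vertices in $T$ and its vertical connectors. Call it the *crossing path*, and let $x,y$ be the neighbors of $I$ on it. By minimality, no other neighbor of $I$ lies on this path.

We define the *anchor* of $T$ as follows.

- If $I$ is wired and has a cable at $(x,y)$, there is no anchor.
- If $I$ is wired and has no such cable, the anchor is the apex of an apex cable with roots $x,y$.
- If $I$ is a bundle, the anchor is a neighbor of $I$ in $(V(T)\cup\{\pi(I)\})\setminus\{x,y\}$.

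The anchor is off the crossing path, and together with $I$ it gives a tap at $(x,y)$. Each hub is the anchor of at most two tiles whose chosen part is a bundle.

*Step 2: equal or distinct anchors.* We find a square subarray of tiles, divided into $s\times s$ equal blocks, and select one tile in each block. Either all selected tiles will have the same anchor, or no two will share an anchor.

Suppose the first is impossible. Divide the whole array into $s\times s$ blocks of side $s^{s^2}$, and treat these blocks in turn. For each anchor already used, pass to one of the $s^2$ subblocks in which that anchor does not occur. Fewer than $s^2$ anchors have been used, so a tile remains, and we select it.

*Step 3: routing.* Group the blocks into squares of $r\times r$ blocks, and apply the staircase layout to these squares. For each edge $e$ of the $h\times h$ grid, consider the $r$ selected tiles in the first row of blocks of its square. The *lane* of such a tile is its column of tiles, with connectors, across the square of $e$ and the squares directly above and below. The lanes of $e$ are disjoint. If all anchors are equal, discard the at most two lanes whose chosen part is a bundle.

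Choose one lane for each edge, uniformly and independently. The anchor chosen for one edge lies in the lane chosen for another given edge with probability at most $1/(r-2)$. There are fewer than $4h^4$ ordered pairs of edges, so some choice avoids all these events.

For each grid vertex, take a row of tiles across its two squares that, with its connectors, contains no chosen anchor. From each chosen lane, remove its selected tile, the connectors of that tile, and its anchor. Two connected halves remain, by $2$-connectivity. Extend each half along the crossing path up to, but not including, the part $I$, and join it to the row that it meets.

This gives disjoint connected subgraphs of $J$, one for each grid vertex, that avoid all chosen anchors and chosen parts. Any two hubs of a part are joined in $G$ through that part. So these subgraphs give disjoint connected branch sets in $G$. The chosen parts and anchors complete them to an apex grid if the anchors are equal, and to a cabled grid otherwise. Both are contradictions. ∎

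**Theorem 15.** *There are functions $f$ and $g$ such that, given $h$ and $m$, Exists-PSNE can be solved in time $f(h,m)\,n^{g(h)}$ on networks with no $(h,m)$-obstruction as a minor. Here $n$ is the input size.*

*Proof.* The idea is to split the network recursively, and to round the choices of the pebbles so that Lemma 14 applies. "Bounded" means bounded in terms of $h$ and $m$. Let $q=54h^3$, take $c$ from Lemma 12, and take $c^*$ from Lemma 11.

**Tasks.** A *task* is a triple $(Q,I,R)$ of vertex sets. Here $Q$ and $I$ are disjoint, and $|Q|\le q$. The set $R$ has bounded size, and it contains $Q$ and both ends of every edge from $I$ to a vertex outside $I\cup Q$.

The *table* of a task lists pairs consisting of an assignment on $R$ and a vector $\nu\in\{0,\dots,n\}^Q$. A pair is listed if the assignment extends to $I$ so that all players in $I$ best respond and each $v\in Q$ has exactly $\nu_v$ participating neighbors in $I$. The task $(\emptyset,V(G),\emptyset)$ decides the instance.

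**Decomposing a task.** Work in the subgraph on $I\cup R$ formed by the edges incident with $I$. Apply Lemma 13, with $S_0$ consisting of $R$ and one vertex of $I$. Group the components outside $S$ by their neighborhoods. This gives boundedly many cells with at most $q$ poles each. Perform $c^*$-splits as long as any exists. Fact C finds both $S$ and the splits.

By Lemmas 11 and 12, every final cell is wired with respect to its poles. Let $U$ consist of $S$ and all hubs. Splitting has depth at most $q$, so $|U|$ and the number of loose edges are bounded.

Each final cell becomes a subtask, whose set $R$ consists of its poles and the ends of its incident loose edges. Each pebble becomes a subtask with $Q=\emptyset$, whose set $R$ consists of the ends of its outgoing edges and its incident loose edges. These loose edges all arise within one initial cell. So the new sets $R$ have size bounded in terms of $q$ and $c^*$, independently of $|S|$, and they do not grow during the recursion.

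The subtasks have disjoint sets $I$, and every task removes at least one vertex. Hence there are at most $n$ nonempty tasks.

**Combining the tables.** Fix a candidate entry. Guess the actions of all hubs and all ends of loose edges, consistently with that entry. Each cell or pebble then offers a list of vectors in $\mathbb N^U$, which we read from its table. A vector records its contribution to the counts of the hubs along edges that are not loose.

We must choose one vector from each list so that every coordinate of the sum lies in a known set. These sets express the best responses of the hubs in $I$ and the prescribed counts on $Q$, after subtracting the contributions already guessed.

The *type* $\tau$ of a pebble consists of its neighborhood in $U$ after the loose edges are deleted, together with its list. There are boundedly many types. In a solution, let $n_{\tau,a}$ be the number of pebbles of type $\tau$ that choose the vector $a$. Associate with $(\tau,a)$ the column $(e_\tau,a)$, where $e_\tau$ is the unit vector of the type.

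The possible columns form a finite set that depends only on $h,m$. So there is a bounded $L\ge2h^2m$ such that every linearly dependent set of columns has a nonzero integer dependency with coefficients of absolute value at most $L$.

Keep the choices of the cells and the sum $\sum n_{\tau,a}(e_\tau,a)$ fixed, and choose $(n_{\tau,a})$ lexicographically largest. The columns with $n_{\tau,a}\ge L$ are then linearly independent. Otherwise we could both add and subtract a dependency, and one of the two results would be larger.

Call a type *active* if two of its vectors are each used at least $L$ times. For each active type, take the difference of two such vectors. These differences are linearly independent, so their matrix has a nonsingular square submatrix using all of them. A nonzero term of its determinant assigns distinct neighbors $\pi(\tau)\in U$ to the active types.

The algorithm tries every set of types in which each type has at least $L$ pebbles and for which such a map $\pi$ exists. It treats these types as active. For each other type, it tries all distributions in which at most one vector is used $L$ or more times, and subtracts the resulting contribution. There are boundedly many guesses. By the preceding argument, one of them succeeds whenever a solution exists.

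An active type has fewer than $3h^2$ neighbors, because $G$ has no $K_{3h^2,\,2h^2m}$ minor. So we can compute the list of all possible total contributions of its pebbles, adding one pebble at a time, with $n^{O(h^2)}$ states.

Let $J$ be the incidence graph between the hubs on one side and the final cells and active types on the other. The cells are wired, and the pebbles of each active type form a bundle. By Lemma 14, the treewidth of $J$ is bounded in terms of $h$ alone. Since $J$ has bounded size, we can find an optimal tree decomposition by exhaustive search.

We finish by dynamic programming over this decomposition. A state stores the chosen vector for each part in the bag and a partial sum for each hub in the bag. Each incidence is added once, and the sum of a hub is checked when the hub is forgotten. Every list has $n^{O(h^3)}$ entries, so the exponent depends only on $h$. ∎

*Proof of Theorem 3.* Since $p(h,m)$ is nondecreasing in $m$, part 2 is Theorem 9. For part 1, fix a suitable $h$. There are finitely many obstructions of each order, so by Fact A we can find the least $m$ for which $G$ has no $(h,m)$-obstruction as a minor. Every $m$ with $p(h,m)>p(G)$ has this property. Hence the least one is bounded in terms of $p(G)$, and Theorem 15 applies. ∎

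### 4.3 Consequences for Specific Parameters

**Corollary 16.** *Exists-PSNE is FPT by the size of a largest bond, and by vertex integrity plus genus.*

*Proof.* Take $h=2$. Adjacent grid vertices of an obstruction are joined by $m$ edge-disjoint paths, so the obstruction has a bond of size at least $m$.

A tap has genus tending to infinity with $m$. Chains and Farey graphs contain a path on $m$ vertices. Brushes and apex cables contain $m$ disjoint connected sets of size $m$. In these four cases the vertex integrity tends to infinity. ∎

A bond has at most one more edge than the circuit rank. So the first statement extends the fixed-parameter tractability by circuit rank from [15].

**Corollary 17.** *Exists-PSNE is W[1]-hard by vertex cover number. Even for strict games on planar graphs, it is W[1]-hard by treedepth plus feedback vertex number, and by the largest $t$ such that $K_{2,t}$ is a minor.*

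*Proof.* We use the many-one reduction for cabled $k\times k$ grids from Theorem 9, with a single kind of cable. With taps, the vertex cover number is at most $3k^2$.

With brushes whose trees are stars attached at their centers, the network is planar and the game is strict. Deleting the $k^2$ grid vertices leaves a forest of stars.

With Farey graphs, the network is again planar and the game is strict. Consider a $K_{2,t}$ minor of the cabled grid. At most $k^2$ of its $t$ middle branch sets contain a grid vertex, and each of the others lies inside one cable. Each of the two remaining branch sets meets a given cable in at most two connected pieces. So nine middle sets inside one cable would give a $K_{2,3}$ minor of an outerplanar graph, which is impossible. There are fewer than $2k^2$ cables, and therefore $t\le17k^2$. ∎

The first statement shows that, unless FPT = W[1], the vertex cover algorithm of [15] needs its assumption that the game is strict.

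## 5 Conclusion and Future Work

Assuming FPT ≠ W[1], we have determined all minor-monotone parameters for which equilibrium existence in heterogeneous BNPG games is fixed-parameter tractable. To classify a further such parameter, it suffices to evaluate it on the obstructions of Definition 2.

The functions in Theorem 15 are very large, and the best exponent $g(h)$ remains open. Our algorithm applies to strict games and to fully homogeneous games, but the converse is proved only for general games. Vertex cover shows that strict games have a different boundary. It would be interesting to find that boundary, and the corresponding ones for counting equilibria and for maximizing social welfare.
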